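# Understanding the Lifetime of the Stable Subspace of the Hessian and Gradient Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In $C$-class classification, three subspaces have been observed to coincide and stop moving early in training: the top-$(C-1)$ subspace of the Hessian, that of the gradient covariance matrix, and the span of the centered per-class gradients. We ask how long this lasts and which subspace leaves first. We study gradient flow on softmax regression whose features share a large component of size $M$, on any consistently labeled dataset, separable or not. The three subspaces stay within $O(1/M)$ of one fixed subspace for all time if and only if an explicit graph on the classes is connected. We also find the exact lifetime exponents, in terms of two numbers $\mu_1\le\mu_*$ computed from the margins. The Hessian loses an outlier at time $M^{2/(\mu_*-\mu_1)}$. The covariance subspace turns through a right angle much earlier, at the square root of that time. If $\mu_*>1$, the per-class gradient span turns at time $M^{1/(\mu_*-1)}$. As a result, each of the top Hessian subspace and the per-class gradient span can be stable while the other is not.

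## 1 Introduction

The Hessian of a classification loss typically has about one large eigenvalue per class, above a bulk of small ones [12, 13]. Gur-Ari et al. [3] found that the corresponding eigenspace moves little after the first part of training. Slow motion of this kind has since become a working assumption, for example in the analysis of learning rate schedules [17].

Liao and Kyrillidis [10] recently sharpened this picture. In their experiments the stable subspace has dimension exactly $C-1$. It is also the top subspace of the gradient covariance matrix, and it nearly equals the span of the centered per-class gradients. They bound the speed of that span under gradient flow in terms of the Hessian outside it. This explanation treats the three subspaces as one object, and it takes the separation of the outliers from the bulk as given.

However, cross-entropy training keeps changing the spectrum, and existing results do not say whether either property survives. Jaiswal et al. [5] prove convergence of the top eigenspace by assuming a uniform spectral gap. Ben Arous et al. [1] describe outlier eigenspaces for Gaussian mixtures over bounded rescaled time. The theory of implicit bias [6, 7, 15] gives the limit of the parameters for fixed features, and Tarmoun et al. [16] show that curvature can then decay unevenly across directions. To our knowledge, it has not been asked *how long the three subspaces stay together, and which one leaves first*.

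On the question of *whether the stabilization is permanent*, we work in the simplest model that exhibits all of these phenomena: softmax regression on features with a large common component. The answer depends only on which pairs of classes remain hard to tell apart.

On the question of *when it ends*, we follow the confusion matrix of the model, viewed as a weighted graph. A maximum principle shows that gradient flow keeps this graph nearly balanced, in the sense that the errors into and out of each class nearly cancel. Balance fixes the decay rates of its edges, and hence of the outliers. Our contributions are as follows.

- For any network whose Jacobians share a dominant component, we relate the outliers of the Gauss–Newton and covariance matrices to the Laplacian of the confusion graph (Theorem 1).
- For softmax regression, we give a necessary and sufficient condition for permanent stabilization (Theorem 2).
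- We find the decay exponent of every outlier and the three lifetimes (Theorems 3 and 4). Examples with four and seven samples show that the lifetimes differ.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of vectors and parameters, and $\|\cdot\|_2$ for the operator norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. In $\mathbb R^C$, $\mathbf 1_A$ is the indicator of a set $A$, $\mathbf 1_c$ is a basis vector, and $\mathbf 1$ is the all-ones vector. A *cut* is a nonempty proper subset of $[C]$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the dataset, but never on $M$ or $t$. For symmetric matrices they refer to the semidefinite order. We write $x\approx y$ if $x=M^{o(1)}y$ as $M\to\infty$.

## 2 What Sets the Size of the Outliers?

Consider $n$ samples with labels $y_i\in[C]$, where $C\ge2$ and class $c$ has frequency $\pi_c>0$. A network with parameter $\theta$ gives sample $i$ the logits $f_i\in\mathbb R^C$, the Jacobian $J_i=\partial f_i/\partial\theta$, and the softmax probabilities $p_i$. Let $\mathcal L$ be the mean cross-entropy loss and $H$ its Hessian. Let $\hat g_i$ be the per-sample gradients, $g_c$ their mean over class $c$, and $g$ their overall mean. With $Q_i=\operatorname{diag}(p_i)-p_ip_i^\top$, the Gauss–Newton matrix and the gradient covariance matrix are

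$$
N=\frac1n\sum_iJ_i^\top Q_iJ_i,\qquad \Sigma=\frac1n\sum_i(\hat g_i-g)(\hat g_i-g)^\top .
$$

Let $P_H,P_N,P_\Sigma$ project onto the top-$(C-1)$ eigenspaces, with ties broken arbitrarily. Let $P_G$ project onto $\operatorname{span}(g_1-g,\dots,g_C-g)$, the identifier of [10]. For projectors of equal rank, $\|P-P'\|_2$ is the sine of the largest principal angle.

A *pair* $e=(i,k)$ consists of a sample $i$ and a wrong label $k\ne y_i$. Put $w_e=p_{ik}/n$ and $d_e=\mathbf 1_{y_i}-\mathbf 1_k$. The *confusion graph* has an arc from class $c$ to class $k$ of weight $w_{ck}=\sum_{i:y_i=c}w_{(i,k)}$. Its total weight, imbalance and Laplacian are

$$
\rho=\sum_ew_e,\qquad \iota=\Big\|\sum_ew_ed_e\Big\|,\qquad L=\sum_ew_ed_ed_e^\top .
$$

Write $\ell_j=\lambda_j(L)$ and $\ell_*=\ell_{C-1}$.

**Theorem 1.** *Suppose that $\mathcal L(\theta)\le\log C$, that $\|J_i-\bar J\|_2\le R$ for all $i$, and that $M\|u\|\le\|\bar J^\top u\|\le\kappa M\|u\|$ for all $u\perp\mathbf 1$. Let $P_0$ project onto $\{\bar J^\top u:u\perp\mathbf 1\}$. With constants depending only on $n,C,R,\kappa$, we have for $j\le C-1$*

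$$
\lambda_j(N)+\rho\asymp M^2\ell_j+\rho,\qquad \sqrt{\lambda_j(\Sigma)}+\rho+\|g\|\asymp M\ell_j+\rho+\|g\| .
$$

*Moreover, $\lambda_C(N)\lesssim\rho$, $\lambda_C(\Sigma)\lesssim\rho^2$, and*

$$
\|P_N-P_0\|_2^2\lesssim\frac{\rho}{\lambda_{C-1}(N)},\qquad \|P_\Sigma-P_0\|_2^2\lesssim\frac{\rho^2}{\lambda_{C-1}(\Sigma)} .
$$

It is known that a shared Jacobian component creates outliers [2, 8, 9, 18]. The point of Theorem 1 is that the two matrices respond differently to a bottleneck in the confusion graph. Relative to the scale of the bulk, the last outlier of $N$ has size $M^2(\ell_*/\rho)$, while that of $\Sigma$ has size $M^2(\ell_*/\rho)^2$. The square, which here relies on $n$ being fixed, is the upper end of the superlinear relation studied in [19]. It remains to find out whether training creates a bottleneck.

## 3 Permanence and Decay of the Outliers

From now on we consider softmax regression on the features $(M,\xi_i)$. Thus $\theta=(a,W)\in\mathbb R^C\times\mathbb R^{C\times d}$, and

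$$
f_i=Ma+W\xi_i,\qquad \dot\theta=-g,\qquad\theta(0)=0. \tag{1}
$$

The dataset $\{(\xi_i,y_i)\}$ is fixed and $M\ge1$ is large. Our only assumption on the data is that $\xi_i\ne\xi_j$ whenever $y_i\ne y_j$. The model describes last-layer training on uncentered features, or a linearized network with kernel $M^2+\langle\xi,\xi'\rangle$.

Here $H=N$, and Theorem 1 applies at every time. The projector $P_0$ is constant, with range $\{(u,0):u\perp\mathbf 1\}$.

### 3.1 Identifying When the Stabilization Is Permanent

Write $b=Ma$ and $Z_e=d_e\xi_i^\top$. The margin of the pair $e=(i,k)$ is

$$
m_e=\langle d_e,b\rangle+\langle Z_e,W\rangle=\langle z_e,\theta\rangle,\qquad z_e=(Md_e,Z_e),
$$

and $-g=\sum_ew_ez_e$.

Following the decomposition of Ji and Telgarsky [6], call $e$ *overlapping* if $m_e=0$ for every $(b,W)$ whose margins are all nonnegative. Let $\mathcal O$ be the set of overlapping pairs and $\mathcal S$ the set of the others. The data are *separable* if $\mathcal O=\emptyset$. Let $\bar W$ be the unique optimal $W$ in the feasible program

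$$
\min_{b,W}\ \tfrac12\|W\|^2\quad\text{subject to}\quad m_e\ge0\ \ (e\in\mathcal O),\qquad m_e\ge1\ \ (e\in\mathcal S). \tag{2}
$$

Its Lagrange multipliers form the nonempty set

$$
\mathcal D=\Big\{\alpha\ge0:\ \sum_e\alpha_ed_e=0,\ \ \sum_e\alpha_eZ_e=\bar W,\ \ \sum_{e\in\mathcal S}\alpha_e=\|\bar W\|^2\Big\}.
$$

For nonseparable data, the *core pairs* are the overlapping pairs. For separable data, they are the pairs with $\alpha_e>0$ for some $\alpha\in\mathcal D$. The *core graph* on $[C]$ joins $y_i$ to $k$ for each core pair $(i,k)$. It does not depend on $M$.

**Theorem 2.** *There is an $M_0$, depending only on the dataset, such that the following holds for $M\ge M_0$.*

*(i) If the core graph is connected, then for all $t\ge0$,*

$$
\|P_X-P_0\|_2\lesssim\frac1M\ \ \text{for } X\in\{H,\Sigma,G\},\qquad \lambda_{C-1}(X)\gtrsim M^2\lambda_C(X)\ \ \text{for } X\in\{H,\Sigma\}.
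$$

*(ii) If the core graph is disconnected, then*

$$
\limsup_{t\to\infty}\frac{\lambda_{C-1}(H)}{\rho}\lesssim1,\qquad \lim_{M\to\infty}\ \liminf_{t\to\infty}\|P_\Sigma-P_0\|_2=1 .
$$

*In both cases $\|(I-P_0)H(I-P_0)\|_2\asymp\rho$ for all $t$, so $\rho$ is the scale of the Hessian bulk.*

Part (i) derives separation, alignment, identification and stabilization together, for all time. Within this model it gives the justification of the identifier that [10] leaves open. Part (ii) covers an ordinary situation: some classes overlap, and a hyperplane strictly separates one group of classes from the rest.

### 3.2 Dynamic of the Confusion Graph

Given a bias $\bar b$, define the class margins

$$
\gamma_{ck}=\bar b_c-\bar b_k+\min_{i:y_i=c}\langle Z_{(i,k)},\bar W\rangle .
$$

The max-balancing theorem of Schneider and Schneider [14] states that any arc weights on a strongly connected digraph can be shifted by a vertex potential, unique up to a constant, so that on every cut the largest outgoing and incoming weights agree. Applied with signs reversed, it gives a choice of $\bar b$ for which

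$$
\min_{c\in A,\,k\notin A}\gamma_{ck}=\min_{c\in A,\,k\notin A}\gamma_{kc}\qquad\text{for every cut }A. \tag{3}
$$

Fix this choice, and give the edge $\{c,k\}$ the length $\min(\gamma_{ck},\gamma_{kc})$. Let $\mu_1\le\dots\le\mu_{C-1}=:\mu_*$ be the edge lengths of a minimum spanning tree.

**Theorem 3.** *We have $\mu_1=1$ for separable data and $\mu_1=0$ otherwise. Fix $\tau>0$. Uniformly over $1\le t\le M^\tau$, we have $\rho\approx t^{-\mu_1}$ and, for $j\le C-1$,*

$$
w_{ck}+\frac1{M^2t}\approx t^{-\gamma_{ck}}+\frac1{M^2t},\qquad \ell_j+\frac1{M^2t}\approx t^{-\mu_j}+\frac1{M^2t}, \tag{4}
$$

$$
1+\frac{\lambda_j(H)}\rho\approx1+M^2t^{-(\mu_j-\mu_1)},\qquad 1+\frac{\lambda_j(\Sigma)}{\rho^2}\approx1+M^2t^{-2(\mu_j-\mu_1)}. \tag{5}
$$

Each edge of the spanning tree therefore accounts for one outlier. On a logarithmic time axis, that outlier sinks toward the bulk twice as fast in $\Sigma$ as in $H$.

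These rates are not those of the usual max-margin limit. That limit takes $t\to\infty$ at fixed $M$ and penalizes the norm of the bias. While the outliers exist, the bias is instead governed by the balance condition (3).

## 4 Lifetime of the Stable Subspace

### 4.1 Three Lifetimes

With the convention that division by zero gives $\infty$, define

$$
\tau_H=\frac2{\mu_*-\mu_1},\qquad \tau_\Sigma=\frac1{\mu_*-\mu_1},\qquad \tau_G=\frac1{\max(\mu_*-1,\,0)} .
$$

**Theorem 4.** *Let $X\in\{H,\Sigma,G\}$ and $0<\tau<\infty$, and let $M\to\infty$.*

*(i) If $\tau<\tau_X$, then*

$$
\sup_{0\le t\le M^\tau}\|P_X(t)-P_0\|_2\le M^{-1+\tau/\tau_X+o(1)}\to0 .
$$

*(ii) If $\tau>\tau_X$, then $\|P_X(M^\tau)-P_0\|_2\to1$. For $X=H$ we assume here that the data are not separable.*

For separable data, $\tau_H$ is still the exact exponent at which the last Hessian outlier reaches the bulk, by (5). We do not determine which way the top Hessian subspace points after that. An infinite exponent means that the subspace is stable for every polynomial time.

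### 4.2 Accounting for the Failure of the Identifier

**The identifier is stable and the Hessian subspace is not.** On the line, place class 1 at $0$ and $2$, class 2 at $1$, and class 3 at $4$. The pairs between classes 1 and 2 are the overlapping ones. The solution of (2) makes the first two logits equal, and the third exceeds them by $\xi-3$. This gives

$$
\gamma_{12}=\gamma_{21}=0,\qquad \gamma_{13}=\gamma_{31}=\gamma_{32}=1,\qquad \gamma_{23}=2,
$$

which satisfies (3). Hence $\mu=(0,1)$ and $(\tau_\Sigma,\tau_H,\tau_G)=(1,2,\infty)$. Up to $t=M^3$ the identifier has moved by at most $M^{-1+o(1)}$. By then both top subspaces have turned through a right angle.

**The Hessian subspace is stable and the identifier is not.** Take the six permutations of $(4,3,-7)\in\mathbb R^3$, each labeled by the position of its $4$, and put class 4 at the origin. The rows of $\bar W$ lie in the span of the data, so uniqueness and symmetry give $\bar W\xi=\omega(\xi,0)$ on the data. The constraints force $\omega\ge1$, and $\omega=1$ is feasible with $\bar b=(0,0,0,2)$. Then

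$$
\gamma_{ck}=1,\qquad \gamma_{c4}=\gamma_{4c}=2\qquad(c,k\le3,\ c\ne k),
$$

which satisfies (3). Hence $\mu=(1,1,2)$ and $(\tau_\Sigma,\tau_H,\tau_G)=(1,2,1)$. At $t=M^{3/2}$ we have $\lambda_3(H)\ge M^{1/2-o(1)}\lambda_4(H)$, and $P_H$ has stayed within $o(1)$ of $P_0$ throughout. Yet $\|P_G-P_H\|_2\to1$ and $\|P_\Sigma-P_H\|_2\to1$. So even an arbitrarily large Hessian gap implies neither identification nor alignment.

## 5 Conclusion

We studied how long the common subspace of the Hessian, the gradient covariance matrix and the per-class gradients survives. In softmax regression it is permanent exactly when the core graph is connected. Otherwise training opens a bottleneck in the confusion graph, and the three objects respond on time scales that can be computed from the dataset.

Several questions remain: *i)* the dynamics when features are learned, since only Theorem 1 covers nonlinear networks; *ii)* the regime where $n$ grows with $M$, since our constants depend on the dataset; and *iii)* the direction of the top Hessian subspace on separable data after its gap has closed.

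## References

[1] G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath. High-dimensional SGD aligns with emerging outlier eigenspaces. ICLR, 2024.

[2] S. Fort, S. Ganguli. Emergent properties of the local geometry of neural loss landscapes. arXiv:1910.05929.

[3] G. Gur-Ari, D. Roberts, E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754.

[4] A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.

[5] A. Jaiswal et al. From low rank gradient subspace stabilization to low-rank weights: observations, theories, and applications. ICML, 2025.

[6] Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT, 2019.

[7] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.

[8] R. Karakida, S. Akaho, S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992.

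[9] Y. LeCun, I. Kanter, S. Solla. Eigenvalues of covariance matrices: application to neural-network learning. Phys. Rev. Lett. 66, 1991.

[10] F. Liao, A. Kyrillidis. Understanding the subspace stabilization of the Hessian and gradient covariance matrix. arXiv:2609.31983.

[11] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[12] V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. JMLR 21, 2020.

[13] L. Sagun, L. Bottou, Y. LeCun. Eigenvalues of the Hessian in deep learning: singularity and beyond. arXiv:1611.07476.

[14] H. Schneider, M. Schneider. Max-balancing weighted directed graphs and matrix scaling. Math. Oper. Res. 16, 1991.

[15] D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.

[16] S. Tarmoun, L. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent: unifying self-stabilization and convergence rates. arXiv:2611.17459.

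[17] K. Wen et al. Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. arXiv:2410.05192.

[18] Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: understanding common structure of Hessian in neural networks. arXiv:2010.04261.

[19] Y. Zhang, N. Yang, Y. Tu. On the superlinear relationship between SGD noise covariance and loss landscape curvature. arXiv:2602.05600.

## A Proof of Theorem 1

The following notation is used in all appendices. For $u\in\mathbb R^C$, let

$$
Tu=\sum_{c\ne k}w_{ck}u_c(\mathbf 1_c-\mathbf 1_k),\qquad \mathcal E(u)=\sum_{c\ne k}w_{ck}|u_c-u_k|,
$$

so that $\iota=\|T\mathbf 1\|$. Let $r_i=p_i-\mathbf 1_{y_i}$, with mean $\bar r=-T\mathbf 1$. Then $\hat g_i=J_i^\top r_i$. Let $E$ be the matrix with rows $(\hat g_i-g)/\sqrt n$, so that $\Sigma=E^\top E$. Since $\mathcal L\le\log C$, we have $p_{iy_i}\ge p_0:=C^{-n}$.

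**Gauss–Newton matrix.** The quantity $u^\top Q_iu=\sum_{c<k}p_{ic}p_{ik}(u_c-u_k)^2$ is the variance of $u$ under $p_i$. Therefore

$$
p_0\sum_kp_{ik}(u_{y_i}-u_k)^2\le u^\top Q_iu\le\sum_kp_{ik}(u_{y_i}-u_k)^2. \tag{6}
$$

Stack the blocks $Q_i^{1/2}J_i/\sqrt n$ into $F$, and the blocks $Q_i^{1/2}/\sqrt n$ into $F_0$. Then $N=F^\top F$. By (6), $F_0^\top F_0\asymp L$ and $\|F-F_0\bar J\|_2\lesssim\sqrt\rho$. As $F_0\mathbf 1=0$, the matrix $F_0\bar J$ has rank $C-1$ and $\sigma_j(F_0\bar J)\asymp M\sqrt{\ell_j}$. Weyl's inequality gives the eigenvalue claims for $N$.

**Covariance matrix.** Let $E_0$ have rows $(r_i-\bar r)/\sqrt n$. Then $E_0\mathbf 1=0$ and $\|E-E_0\bar J\|_2\lesssim\rho$. Apply Lemma 1 to the symmetric weights $w_{ck}+w_{kc}$, whose operator $T$ is $L$ and whose imbalance is zero. It gives $\|E_0u\|\lesssim\mathcal E(u)\lesssim\|Lu\|$, so

$$
\sigma_j(E_0)\lesssim\ell_j. \tag{7}
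$$

Conversely, let $u$ be a unit vector in the top-$j$ eigenspace of $L$, and set $\psi_i=u_{y_i}/\sqrt n$. Then $\|\psi\|\le1$, and Lemma 1 gives

$$
\|E_0u\|\ge-\psi^\top E_0u=u^\top Tu+(\pi^\top u)(\bar r^\top u)\ge\tfrac12\ell_j-2\iota .
$$

Also $M\iota\le\|\bar J^\top\bar r\|\le\|g\|+O(\rho)$. Weyl's inequality gives the eigenvalue claims for $\Sigma$.

**Projectors.** Let $X$ be $F$ or $E$. A unit vector in the top-$(C-1)$ right singular space of $X$ equals $X^\top\psi$ with $\|\psi\|\le1/\sigma_{C-1}(X)$. Its distance from the range of $P_0$ is therefore at most $\|X(I-P_0)\|_2/\sigma_{C-1}(X)$. The numerator is $O(\sqrt\rho)$ for $F$ and $O(\rho)$ for $E$. ∎

## B Proof of Theorem 2

**Step 1: a sufficient condition at a single time.** Suppose that the arcs with $w_{ck}\ge c_0\rho$ form a strongly connected graph, for a constant $c_0>0$. The kernel of $T$ consists of the invariant measures of an irreducible Markov chain, so it is spanned by a positive vector. The admissible normalized weights $(w_{ck}/\rho)$ form a compact set. Hence $\|Tu\|\gtrsim\rho\|u\|$ for $u\perp\pi$, and likewise $\ell_*\gtrsim\rho$.

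The vectors $v(u)$ of Lemma 2 then satisfy $\|v_a\|\gtrsim M\rho\|u\|$ and $\|v_W\|\lesssim\rho\|u\|$. This gives $\|P_G-P_0\|_2\lesssim1/M$ and $\sigma_{C-1}(E)\gtrsim M\rho$. For large $M$, Theorem 1 gives the other conclusions of (i).

In Steps 2 and 3 we prove two claims.

- **(A)** Every core pair has $w_e\asymp\rho$ for all $t\ge0$.
- **(B)** If the core graph is disconnected, then $\ell_*+\iota\lesssim\rho/M^2$ for all $t$ beyond some $t_M$.

For (B), note that $\ell_*\lesssim\mathcal E(\mathbf 1_A)$ for every cut $A$.

**Step 2: nonseparable data.** Lemma 3(i) gives (A) and $\rho\asymp1$. It also shows that a cut crossed by no core pair has weight $O(1/t)$. With Lemma 4, this gives (B).

**Step 3: separable data.** We use Hoffman's bound [4]: the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, where the constant depends only on the constraint matrix.

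Let $\theta_M=(b_M/M,W_M)$ minimize $\|\theta\|$ subject to all $m_e\ge1$. For any $b$ such that $(b,\bar W)$ is feasible, optimality of $\bar W$ and of $\theta_M$ gives

$$
\|W_M-\bar W\|^2\le\|W_M\|^2-\|\bar W\|^2\le\frac{\|b\|^2-\|b_M\|^2}{M^2}.
$$

In particular $b_M$ and $W_M$ are bounded. By Hoffman's bound we may choose $b$ with $\|b-b_M\|\lesssim\|W_M-\bar W\|$. It follows that $\|W_M-\bar W\|\lesssim M^{-2}$.

The multipliers of $\theta_M$ form the nonempty set

$$
\mathcal D_M=\Big\{\alpha\ge0:\ \sum_e\alpha_ez_e=\theta_M,\ \ \sum_e\alpha_e=\|\theta_M\|^2\Big\}.
$$

These are the equations of $\mathcal D$ with right-hand sides $b_M/M^2$, $W_M$ and $\|\theta_M\|^2$. So $\mathcal D_M$ and $\mathcal D$ are at Hausdorff distance $O(M^{-2})$.

Following the smoothed-margin arguments of [7, 11], reparametrize time by $\chi=-\log(e^{n\mathcal L}-1)$. This increases from a constant $\chi_0$, and it tends to infinity by Lemma 3. Since each per-sample loss is at most $n\mathcal L$, and $x\mapsto1-e^{-x}$ is subadditive,

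$$
m_e\ge\chi,\qquad \frac1{1+e^\chi}\le n\rho\le e^{-\chi}.
$$

Also $\dot\chi=n(1+e^\chi)\|g\|^2$ and $\rho\le\langle-g,\theta_M\rangle$. Hence the speed satisfies

$$
V(\chi):=\Big\|\frac{d\theta}{d\chi}\Big\|=\frac1{n(1+e^\chi)\|g\|}\le\frac\rho{\|g\|}\le\|\theta_M\|. \tag{8}
$$

For $\alpha\in\mathcal D_M$, using $\|\theta\|\le\int_{\chi_0}^\chi V$, we obtain

$$
0\le\sum_e\alpha_e(m_e-\chi)=\langle\theta_M,\theta\rangle-\chi\|\theta_M\|^2\le-\chi_0\|\theta_M\|^2-\|\theta_M\|\int_{\chi_0}^\chi\big(\|\theta_M\|-V\big). \tag{9}
$$

Some element of $\mathcal D$ is positive on all core pairs. So for large $M$, some $\alpha\in\mathcal D_M$ has $\alpha_e\gtrsim1$ on them. Then (9) gives $m_e\le\chi+O(1)$, and hence $w_e\gtrsim e^{-\chi}\ge\rho$, on the core. This proves (A).

For (B), fix $M$. By (9), the nonnegative function $\|\theta_M\|-V$ is integrable. By convexity $\|g\|$ is nonincreasing, so $e^\chi V(\chi)$ is nondecreasing. Thus $V(\chi)\le(1-2\epsilon)\|\theta_M\|$ implies $V\le(1-\epsilon)\|\theta_M\|$ on $[\chi-\epsilon,\chi]$. Integrability now forces $V\to\|\theta_M\|$, and (8) gives $\rho/\|g\|\to\|\theta_M\|$.

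Set $\alpha_e(t)=\|\theta_M\|^2w_e/\rho$. The vector $\sum_e\alpha_e(t)z_e$ has norm tending to $\|\theta_M\|$, and its inner product with $\theta_M$ is at least $\|\theta_M\|^2$. It therefore tends to $\theta_M$. By Hoffman's bound, $\alpha(t)$ is eventually within $O(M^{-2})$ of $\mathcal D$. Elements of $\mathcal D$ vanish off the core and satisfy $\sum_e\alpha_ed_e=0$. This proves (B).

**Step 4: conclusion.** The core arcs carry a positive circulation, given by an element of $\mathcal D$ in the separable case and by (11) below otherwise. So each component of the core graph is strongly connected. Part (i) follows from (A) and Step 1. Part (ii) follows from (B), Theorem 1 and Lemma 7.

Finally, (6) gives $\|(I-P_0)H(I-P_0)\|_2\asymp\sum_ew_e\|Z_e\|^2$. The core involves samples from at least two classes, and one of these has $\xi_i\ne0$. By (A), the sum is $\asymp\rho$. ∎

## C Proof of Theorem 3

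Let $s=\log(1+t)$ and $B=\log(M^2t)$. Put $x_{ck}=s\gamma_{ck}$ and $x'_{ck}=-\log w_{ck}$. Since $w_e\asymp e^{-m_e}$, Lemma 3(ii) gives, for $1\le t\le M^\tau$,

$$
x'_{ck}=x_{ck}+u_c-u_k+O(\sqrt{\log M}),\qquad u=b-s\bar b .
$$

By Lemma 4, the weights leaving and entering any cut differ by $O(e^{-B})$. They are therefore comparable after $e^{-B}$ is added to each. This says that $x'$ is $(O(1),B)$-balanced in the sense of Lemma 5. By (3), so is $x$. Lemma 5 gives

$$
|\min(x'_{ck},B)-\min(x_{ck},B)|=O(\sqrt{\log M}),
$$

which is the first part of (4).

Let $\tilde L$ be the Laplacian with arc weights $t^{-\gamma_{ck}}$. The Laplacian of the complete graph is a multiple of the identity on $\mathbf 1^\perp$. So on that space, $L+e^{-B}I$ and $\tilde L+e^{-B}I$ agree up to factors $M^{o(1)}$ in the semidefinite order.

An edge outside a minimum spanning tree is at least as long as each edge on the tree path joining its endpoints. By Cauchy–Schwarz along these paths,

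$$
\tilde L\asymp D^\top\operatorname{diag}(t^{-\mu_j})\,D,
$$

where $D:\mathbf 1^\perp\to\mathbb R^{C-1}$ is the incidence map of the tree, a fixed isomorphism. Thus $\lambda_j(\tilde L)\asymp t^{-\mu_j}$, which gives the second part of (4).

By Lemma 3, $\rho\approx1/t$ for separable data and $\rho\asymp1$ otherwise. Since $\rho\asymp\ell_1$, comparison with (4) gives the stated values of $\mu_1$, and $\rho\approx t^{-\mu_1}$. Finally $\|g\|\lesssim1/t\le M^{o(1)}\rho$. Substituting (4) into Theorem 1 gives (5). ∎

## D Proof of Theorem 4

**Part (i).** For $t\le1$, $W$ is bounded and all margins are bounded below. So all differences $b_c-b_k$ are bounded, and all $w_e\asymp1$. Step 1 of Appendix B gives the bound $O(1/M)$ for all three projectors.

Now let $1\le t\le M^\tau$. For $H$ and $\Sigma$, substitute (5) with $j=C-1$ into the projector bounds of Theorem 1.

For $G$, since $\tau<\tau_G$, (4) gives $t\ell_*\ge M^{-\tau/\tau_G-o(1)}$. By Lemma 4, $\iota=o(\ell_*)$. A unit vector $u\perp\pi$ has $\mathcal E(u)\gtrsim u^\top Lu\gtrsim\ell_*$, so Lemma 1 gives $\|Tu\|\gtrsim\mathcal E(u)$. By Lemmas 2 and 3,

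$$
\frac{\|v_W(u)\|}{\|v_a(u)\|}\lesssim\frac{1/t+\mathcal E(u)}{M\mathcal E(u)}\lesssim\frac1M\Big(1+\frac1{t\ell_*}\Big)\le M^{-1+\tau/\tau_G+o(1)} .
$$

**Part (ii).** Let $t=M^\tau$.

For $\Sigma$, (4) and Lemma 4 give $M(\ell_*+\iota)/\rho\to0$, so Lemma 7 applies.

For $G$, they give $M(\ell_*+\iota)\le M^{-\epsilon}/t$ for some $\epsilon>0$. In particular $\mathcal S\ne\emptyset$, since otherwise $\ell_*\asymp1$. Lemma 3(iii) gives $\sum_{\mathcal S}w_e\ge M^{-o(1)}/t$. So the vector in (10) has $\|v_a\|=o(\|v_W\|)$, and it lies in the range of $P_G$.

For $H$ and nonseparable data, let $X$ have rows $\sqrt{w_e}\,z_e$. By (6), $H\asymp X^\top X$. By (4), $\sigma_{C-1}(X_a)^2=M^2\ell_*\to0$. By (11) there is a simple directed cycle of classes $c_1,c_2,\dots$ realized by overlapping pairs $(i_1,c_2),(i_2,c_3),\dots$. Put $\psi_e=w_e^{-1/2}$ on these pairs and $\psi_e=0$ elsewhere. Then $\psi$ is bounded and $X_a^\top\psi=0$. Row $c_2$ of $X_W^\top\psi$ is $\xi_{i_2}-\xi_{i_1}\ne0$. Lemma 6 applies. ∎

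## E Auxiliary Lemmas

Lemmas 2, 3, 4 and 7 concern the flow (1). Subscripts $a$ and $W$ denote the two blocks of a parameter vector, or the two blocks of columns of a matrix.

**Lemma 1.** *For any nonnegative weights $w_{ck}$, with constants depending only on $C$,*

$$
\|Tu\|+\iota\|u\|\asymp\mathcal E(u)+\iota\|u\|,\qquad u^\top Tu\ge\tfrac12u^\top Lu-\tfrac12\iota\|u\|^2 .
$$

*Proof.* The second claim follows from $2u_c(u_c-u_k)=(u_c-u_k)^2+u_c^2-u_k^2$.

For the first, write $Tu=\operatorname{diag}(u)T\mathbf 1-q$ with $q=\sum w_{ck}(u_c-u_k)\mathbf 1_k$. Clearly $\|q\|\le\mathcal E(u)$. For a number $h$ different from all entries of $u$, let $\varepsilon_k=\operatorname{sign}(u_k-h)$. Then

$$
\sum_{c\ne k}w_{ck}\big(|u_c-h|-|u_k-h|-\varepsilon_k(u_c-u_k)\big)=\sum_c|u_c-h|\,(T\mathbf 1)_c-\langle\varepsilon,q\rangle .
$$

The bracket equals $2|u_c-h|$ if $h$ lies between $u_c$ and $u_k$, and is zero otherwise. For a given arc with $u_c\ne u_k$, let $h\to u_k$ from the side of $u_c$. We get $w_{ck}|u_c-u_k|\lesssim\iota\|u\|+\|q\|$. Summing over the arcs completes the proof. ∎

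**Lemma 2.** *Let $v(u)=\sum_c\pi_cu_c(g_c-g)$. Then $v(u)=E^\top\psi$ with $\psi_i=u_{y_i}/\sqrt n$, and $v$ maps $\pi^\perp$ bijectively onto the range of $P_G$. For $u\perp\pi$,*

$$
v_a=-MTu,\qquad v_W=\operatorname{diag}(u)\,g_W+O(\mathcal E(u)).
$$

*Moreover, some $u\perp\pi$ with $\|u\|\le\sqrt C$ satisfies*

$$
\|v_a\|\lesssim M(\ell_*+\iota),\qquad \sum_{e\in\mathcal S}w_e\lesssim\|v_W\|+\ell_*+\iota. \tag{10}
$$

*Proof.* The first identity is immediate. For $u\perp\pi$ we have $v(u)=-\sum_ew_eu_{y_i}z_e$. Together with $u_{y_i}d_e=\operatorname{diag}(u)d_e-(u_{y_i}-u_k)\mathbf 1_k$, this gives the two formulas. All arc weights are positive, so the kernel of $T$ is spanned by a positive vector. As $v(\mathbf 1)=0$, bijectivity follows.

Sort the entries of a unit eigenvector of $L$ for $\ell_*$ and split them at the largest gap, which is $\gtrsim1$. This gives a cut $A$ with $\mathcal E(\mathbf 1_A)\lesssim\ell_*$. Take $u=\mathbf 1_A-(\pi^\top\mathbf 1_A)\mathbf 1$. Lemma 1 bounds $v_a$. All $|u_c|\ge1/n$, so $\|g_W\|\lesssim\|v_W\|+\ell_*$. Finally, summing $w_e$ against the margins of a fixed feasible point of (2) gives $\sum_{\mathcal S}w_e\lesssim\iota+\|g_W\|$. ∎

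The next lemma adapts arguments of [6, 15] so that the constants do not depend on $M$.

**Lemma 3.** *Let $s=\log(1+t)$ and $\eta=\sqrt{1+s}+s/M$.*

*(i) We have $w_e\asymp1$ on $\mathcal O$, $\ \sum_{\mathcal S}w_e\le\mathcal L-\inf\mathcal L\lesssim1/(1+t)$, and $\|g\|\lesssim1/t$.*

*(ii) We have $\|W-s\bar W\|\lesssim\eta$.*

*(iii) If $\mathcal S\ne\emptyset$, then $\sum_{\mathcal S}w_e\ge e^{-s-O(\eta)}$.*

*Proof.* (i) By Farkas' lemma there are numbers $q_e>0$, $e\in\mathcal O$, with

$$
\sum_{e\in\mathcal O}q_e(d_e,Z_e)=0. \tag{11}
$$

So a lower bound on the margins in $\mathcal O$ implies an upper bound on them. Along the flow $m_e\ge\log p_0$ and $w_e=p_{iy_i}e^{-m_e}/n$. Hence $|m_e|\lesssim1$ and $w_e\asymp1$ on $\mathcal O$. For the same reason, the restricted loss

$$
\mathcal L^\circ=\frac1n\sum_i\log\Big(1+\sum_{k:(i,k)\in\mathcal O}e^{-m_{(i,k)}}\Big)
$$

attains its minimum $\mathcal L^*$ at some $(b^*,W^*)$. At every parameter,

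$$
\sum_{\mathcal S}w_e\le\mathcal L-\mathcal L^\circ\le\frac1n\sum_{\mathcal S}e^{-m_e}. \tag{12}
$$

Fix a solution $(b^\circ,\bar W)$ of (2). Its margins vanish on $\mathcal O$, so (12) shows that $\mathcal L^*=\inf\mathcal L$. Along the flow,

$$
\Delta:=\mathcal L-\mathcal L^*\ge\sum_{\mathcal S}w_e\ge\frac{p_0}n\sum_{\mathcal S}e^{-m_e}.
$$

A bounded change of $(b,W)$ moves the margins in $\mathcal O$ to their optimal values. After adding a bounded multiple of $(b^\circ,\bar W)$, this change also raises every margin in $\mathcal S$ by at least $\log(2/p_0)$. By (12), the new loss is at most $\mathcal L^*+\Delta/2$. Since $M\ge1$, the change in $\theta$ is bounded too. Convexity gives $\Delta\lesssim\|g\|$.

As $\dot\Delta=-\|g\|^2$, we get $\Delta\lesssim1/(1+t)$. As $\|g\|$ is nonincreasing, $\|g(t)\|^2\le2\Delta(t/2)/t\lesssim t^{-2}$.

(ii) Let $\theta^*=(b^*/M,W^*)$, $\bar\theta=(b^\circ/M,\bar W)$, and $\delta=\theta-\theta^*-s\bar\theta$. By convexity and (12),

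$$
\langle-g,\delta\rangle\le\mathcal L(\theta^*+s\bar\theta)-\mathcal L(\theta)\le O(e^{-s})-\frac{p_0}n\sum_{\mathcal S}e^{-m_e}.
$$

For a fixed $\alpha\in\mathcal D$,

$$
\langle\bar W,W-s\bar W\rangle=\sum_{\mathcal S}\alpha_e(m_e-s)+O(1). \tag{13}
$$

Therefore

$$
\frac12\frac{d}{ds}\|\delta\|^2=e^s\langle-g,\delta\rangle-\langle\bar\theta,\delta\rangle\le O\Big(1+\frac{\|\delta\|}M\Big)-\sum_{\mathcal S}\Big(\frac{p_0}ne^{-(m_e-s)}+\alpha_e(m_e-s)\Big).
$$

Each term of the last sum is bounded below. So the supremum $\delta_{\max}$ of $\|\delta\|$ up to time $s$ satisfies $\delta_{\max}^2\lesssim1+s+s\,\delta_{\max}/M$. This gives $\delta_{\max}\lesssim\eta$.

(iii) If $\mathcal S\ne\emptyset$, then $\bar W\ne0$, because a bias alone with nonnegative margins has all margins zero. So $\sum_{\mathcal S}\alpha_e>0$. By (ii) and (13), some $e\in\mathcal S$ has $m_e\le s+O(\eta)$. ∎

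The bound $\|g\|\lesssim1/t$ only gives $\iota\lesssim1/(Mt)$. The following maximum principle gains the second factor of $M$, which is needed to reach the Hessian lifetime.

**Lemma 4.** *For all $t>0$, we have $\iota\lesssim1/(M^2t)$.*

*Proof.* Let $\beta=\dot b=M^2\sum_ew_ed_e$ and $\beta_A=\mathbf 1_A^\top\beta$. Since $\dot p_i=Q_i\dot f_i$, with $\dot f_i=\beta+\dot W\xi_i$, we have

$$
\dot\beta_A=-\frac{M^2}n\sum_i\sum_{c\in A,\,k\notin A}p_{ic}p_{ik}\,(\dot f_{ic}-\dot f_{ik}).
$$

Keeping only the terms with $c=y_i$ shows that

$$
\frac{M^2}n\sum_i\sum_{c\in A,\,k\notin A}p_{ic}p_{ik}\ \ge\ p_0M^2\sum_{c\in A,\,k\notin A}w_{ck}\ \ge\ p_0\beta_A .
$$

By Lemma 3(i), there is a constant $K>1/p_0$ such that any two entries of $t\dot W\xi_i$ differ by at most $K$. We claim that $t\beta_A<K|A|(C-|A|)$ for every cut $A$ and all $t$.

This holds at $t=0$. Suppose that equality first occurs at time $t$, for a cut $A$. At that time the weak inequality holds for all subsets of $[C]$. For $c\in A$ and $k\notin A$, comparing $A$ with $A\setminus\{c\}$ and with $A\cup\{k\}$ gives

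$$
t\beta_c\ge K(C-2|A|+1),\qquad t\beta_k\le K(C-2|A|-1).
$$

Thus $t(\dot f_{ic}-\dot f_{ik})\ge K$, and so $\frac d{dt}(t\beta_A)\le(1-Kp_0)\beta_A<0$. This is impossible at a first hitting time, which proves the claim. Applying it to singletons and their complements gives $M^2\iota=\|\beta\|\lesssim1/t$. ∎

For real arc lengths $x_{ck}$ and a cut $A$, let $x^+$ and $x^-$ be the smallest lengths leaving and entering $A$. Call $x$ *$(\eta,B)$-balanced* if $|\min(x^+,B)-\min(x^-,B)|\le\eta$ for every cut.

**Lemma 5.** *Let $x$ and $x'$ be $(\eta,B)$-balanced, with $\eta>0$. Suppose that, for some $u\in\mathbb R^C$, every arc satisfies $|x'_{ck}-x_{ck}-u_c+u_k|\le\eta$. Then $|\min(x'_{ck},B)-\min(x_{ck},B)|\le4C\eta$ for every arc.*

*Proof.* Call a cut $A$ *wide* if $u_c-u_k>4\eta$ for all $c\in A$ and $k\notin A$. For such a cut,

$$
x'^+>x^++3\eta,\qquad x'^-<x^--3\eta .
$$

If $x^+<B-\eta$, then balance of $x$ gives $x^-\le x^++\eta$. Hence $x'^-<x^+-2\eta$, while $\min(x'^+,B)\ge x^+$. This contradicts balance of $x'$, so $x^+\ge B-\eta$. By symmetry $x'^-\ge B-\eta$. Thus every arc crossing a wide cut, in either direction, has length at least $B-\eta$ in both $x$ and $x'$. The claim holds for these arcs.

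If an arc $(c,k)$ crosses no wide cut, the consecutive gaps among the entries of $u$ between $u_c$ and $u_k$ are at most $4\eta$. So $|u_c-u_k|\le4(C-1)\eta$, and the claim holds again. ∎

**Lemma 6.** *Consider a sequence of matrices $X=[X_a,X_W]$ of fixed size, with $X_a\mathbf 1=0$, $\|X_W\|_2\lesssim1$ and $\sigma_{C-1}(X_a)\to0$. Suppose there are bounded vectors $\psi$ with $X_a^\top\psi\to0$ and $\|X_W^\top\psi\|\gtrsim1$. If $Y\asymp X^\top X$, then its top-$(C-1)$ projector satisfies $\|P_Y-P_0\|_2\to1$.*

*Proof.* It suffices to argue along subsequences. So we may assume that, for some $j\le C-1$, $\sigma_j(X_a)\to0$ while the first $j-1$ singular values are bounded below. Let $U$ be the top-$(j-1)$ left singular space of $X_a$. For $\psi'\in U$ and $h\in\mathbb R$, the two blocks of columns give, with a constant $c_0>0$,

$$
\|X^\top(\psi'+h\psi)\|\ge\max\big\{c_0\|\psi'\|-o(1)|h|,\ \ c_0|h|-O(1)\|\psi'\|\big\}\gtrsim\|\psi'\|+|h| .
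$$

Hence $\sigma_j(X)\gtrsim1$ and $\lambda_j(Y)\gtrsim1$.

Let $\mathcal V\subseteq\operatorname{range}P_Y$ be a top-$j$ eigenspace of $Y$. The range of $P_0$ has a subspace $\mathcal K$ of dimension $C-j$ on which the quadratic form of $Y$ tends to zero. So $\mathcal K$ is asymptotically orthogonal to $\mathcal V$. The orthogonal complement of $\mathcal K$ in the range of $P_0$ has dimension $j-1$, so some unit vector $v\in\mathcal V$ is orthogonal to it. Then $\|P_0v\|\to0$. ∎

**Lemma 7.** *Along any sequence with $M,t\to\infty$ and $M(\ell_*+\iota)/\rho\to0$, we have $\|P_\Sigma-P_0\|_2\to1$.*

*Proof.* We apply Lemma 6 to $X=E/\rho$. We have $\|X_W\|_2\lesssim1$, and $\sigma_{C-1}(X_a)\to0$ by (7). It remains to find a combination of the vectors $\hat g_i-g$, with bounded coefficients, whose $a$-part is $o(\rho)$ and whose $W$-part has norm $\gtrsim\rho$. For separable data, (10) provides one.

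For nonseparable data, $\rho\asymp1$. Let $A$ be a component of the core graph with at least two classes. By (11), each $c\in A$ has a sample $i_c$ that belongs to an overlapping pair. Let $\nu$ be the stationary distribution of the Markov chain on $A$ with rates $p_{i_ck}$, and put $h=\sum_{c\in A}\nu_c\hat g_{i_c}$. By stationarity, $h_a=M\zeta$, where

$$
\zeta=\sum_{c\in A,\,k\notin A}\nu_cp_{i_ck}(\mathbf 1_k-\mathbf 1_c).
$$

We have $\|\zeta\|\lesssim1/t$ by Lemma 3(i), and $|\langle\zeta,x\rangle|\le n\mathcal E(x)$ for all $x$.

Let $\Xi$ have rows $\xi_{i_c}$ for $c\in A$, and zero rows otherwise. Using stationarity again,

$$
\langle h_W,\Xi\rangle=-\frac12\sum_{c,k\in A}\nu_cp_{i_ck}\|\xi_{i_c}-\xi_{i_k}\|^2+O(1/t).
$$

Each $c\in A$ has some $k\in A\setminus\{c\}$ with $p_{i_ck}\gtrsim1$, and samples with different labels are distinct. Hence $\|h_W\|\gtrsim1$.

We now cancel $h_a$ with per-class gradients. Add total weight $O(\iota)$ to the arcs so that the imbalance becomes zero, and denote the resulting objects by $T'$ and $\mathcal E'\ge\mathcal E$. Since these weights are balanced, $T'^\top$ is the operator $T$ of the reversed weights. By Lemma 1, $T'$ and $T'^\top$ are bijections of $\mathbf 1^\perp$, and

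$$
\mathcal E'(x)\asymp\|T'x\|\asymp\|T'^\top x\|.
$$

Solve $T'u=\zeta$ and $T'^\top x=u$ in $\mathbf 1^\perp$. Then

$$
\|u\|^2=\langle\zeta,x\rangle\lesssim\mathcal E'(x)\lesssim\|u\|,\qquad \mathcal E(u)\lesssim\|\zeta\|\lesssim1/t .
$$

So $u$ is bounded. Shift it by a multiple of $\mathbf 1$ so that $u\perp\pi$, which changes neither $T'u$ nor $\mathcal E(u)$. By Lemma 2, the combination $h-g+v(u)$ has $a$-part $M(T'-T)u-g_a=O(M\iota)=o(1)$. Its $W$-part is $h_W+O(1/t)$. This is the required combination. ∎
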